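# The hidden negative lasso in penalized least squares for single index models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalized least squares for a single index model refits the link function at every candidate index. We show that this refitting adds a second penalty, of negative sign, proportional to the length of the support of the index divided by the bandwidth $h$. For continuous covariates on a box it is a negative lasso. We prove the expansion uniformly over the unit sphere, without trimming, for a fixed number of bounded covariates, sub-Gaussian errors, piecewise polynomial kernels and $n^{-1/2}\ll h\ll n^{-1/5}$. The hidden penalty dominates a SCAD penalty calibrated to BIC. Suppose that the link is nonperiodic, that the true index involves only continuous covariates and has range $L$, and that $k\ge1$ irrelevant binary covariates are present. Then the global minimizer is consistent if $L^2>k+2$ and inconsistent if $L^2<k+2$. When $1\le L^2<k+2$ it selects all the binary covariates, with explicit limiting coefficients. We also study larger tuning parameters, the lasso, a Mallows correction and weak signals.

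*Keywords:* Degrees of freedom; Local linear regression; SCAD penalty; Single index model; Variable selection

## 1. Introduction

The single index model $E(y|\mathbf X)=g(\mathbf X^T\beta)$, with $\|\beta\|=1$ and $g$ unknown, reduces a multivariate regression to the estimation of one direction and one curve. Least squares estimation of $\beta$ with a kernel estimate of $g$ was developed by Ichimura (1993), Härdle et al. (1993) and Carroll et al. (1997). Naik and Tsai (2001) and Kong and Xia (2007) studied subset selection for this model, and Zeng et al. (2012) proposed a lasso-type method.

Peng and Huang (2011) added the SCAD penalty of Fan and Li (2001) to the residual sum of squares of an undersmoothed local linear fit. They established the oracle property of a local minimizer; see also Liang et al. (2010). They further proposed a plug-in tuning parameter under which every large coefficient costs $\hat\sigma^2\log n$, and argued that the method should then behave like BIC.

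This accounting counts the coefficients but not the link. The link uses on the order of $1/h$ degrees of freedom, far more than $\log n$, and their number changes with $\beta$. The criterion therefore contains a penalty that the user did not choose. What is this penalty, and when does it decide which variables are selected?

Two ingredients of the answer are known. For one covariate with a density bounded away from zero, the degrees of freedom of a local linear smoother are proportional to the length of the support divided by $h$ (Zhang, 2003; see also Fan et al., 2001). Also, discrete covariates can destroy identifiability by splitting the support of the index into disjoint pieces (Ichimura, 1993; Horowitz, 1998). In our setting the true index remains the unique sparsest one that fits exactly, so a penalized method might be expected to find it. The local theory of the papers above does not compare distant indices that fit equally well. Neither does the recent analysis of finite smoothing by Xu et al. (2026), which assumes normal covariates. Such a comparison needs a second order expansion on the whole sphere, where the density of the index has no positive lower bound.

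In this paper we prove such an expansion, for a fixed number of bounded covariates and under conditions (A)–(F) of Section 3, and we use it to find the limit of the global minimizer. With $k$ irrelevant binary covariates and the plug-in tuning parameter, consistency changes at $L^2=k+2$, where $L$ is the range of the true index. For $L\geq1$, and with the continuous part of $\beta$ bounded away from zero, we find the exact tuning threshold that restores consistency. It is of order $(nh)^{-1/2}$ rather than $n^{-1/2}$. In identified models with continuous covariates on a box, the hidden penalty causes every covariate to be selected when the signal is $O\{(nh)^{-1/2}\}$.

Section 2 defines the estimator and Section 3 states the results. Section 4 works out an example, and Section 5 discusses limitations. The proofs are in the Appendix.

## 2. Penalized least squares for single index models

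### 2.1. Model and criterion

Let $\mathbf X=(\mathbf Z^T,\mathbf V^T)^T$, where $\mathbf Z\in\mathbb R^d$ is continuous and $\mathbf V\in\{0,1\}^k$. The dimensions $d\ge1$ and $k\ge0$ are fixed, and $p=d+k$. Write $\beta=(\mathbf b^T,\mathbf c^T)^T$ accordingly. We observe $n$ independent copies of
$$y=\rho_n\,g(\mathbf X^T\beta_0)+\varepsilon,\qquad \beta_0=(\mathbf b_0^T,0)^T,\quad \|\mathbf b_0\|=1 .$$
Thus the binary covariates are irrelevant. Let $s$ be the number of nonzero entries of $\mathbf b_0$. The amplitude $\rho_n\in[0,1]$ equals 1 except in Theorems 3.1 and 3.5.

For a unit vector $\beta$, put $u_i=\mathbf X_i^T\beta$, $K_{ij}=K\{(u_j-u_i)/h\}$ and $z_{ij}=(1,(u_j-u_i)/h)^T$. The local linear smoother $S_\beta$ has entries
$$S_{ij}=K_{ij}\,z_{ii}^TG_i^{+}z_{ij},\qquad G_i=\sum_jK_{ij}z_{ij}z_{ij}^T,$$
where $G_i^+$ is the Moore–Penrose inverse. The criterion of Peng and Huang (2011, Eq. (3.1)) is
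$$Q_n(\beta)=R_n(\beta)+n\sum_{j=1}^p p_\lambda(|\beta_j|),\qquad R_n(\beta)=\|(I-S_\beta)\mathbf y\|^2 .$$
The SCAD penalty $p_\lambda$, with constant $a>2$, is nondecreasing. It equals $\lambda t$ for $t\le\lambda$ and $(a+1)\lambda^2/2$ for $t\ge a\lambda$.

By a *minimizer* we mean any estimator whose criterion value is within 1 of the infimum. The infimum is over the unit sphere unless stated otherwise. An estimator *approaches* a set if its distance from that set tends to zero in probability.

The tuning parameter may be random. We measure its size by
$$\mu_n=nh(a+1)\lambda^2/2 .$$
The plug-in choice $\lambda=\hat\sigma[2\log n/\{n(a+1)\}]^{1/2}$ gives $\mu_n=\hat\sigma^2h\log n$.

### 2.2. Length and risk of an index

Let $\mathcal C$ be the support of $\mathbf Z$, and define
$$\ell(\beta)=\mathrm{Leb}\{\mathbf x^T\beta:\mathbf x\in\mathcal C\times\{0,1\}^k\},\qquad \mathcal R(\beta)=E\,\mathrm{Var}\{g(\mathbf X^T\beta_0)\mid \mathbf X^T\beta\}.$$
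For convex $\mathcal C$, $\ell(\beta)$ is the length of a union of $2^k$ intervals, and it is continuous in $\beta$. Put $D=\{\mathbf z^T\mathbf b_0:\mathbf z\in\mathcal C\}$ and $L=\ell(\beta_0)$. Finally, let $\mathbf g$ be the vector with entries $g_i=g(\mathbf X_i^T\beta_0)$, and let
$$B_n(\beta)=\|(I-S_\beta)\mathbf g\|^2 .$$

## 3. Asymptotic properties

### 3.1. A uniform expansion

We use the following conditions.

- **(A)** The set $\mathcal C$ is compact and convex, with nonempty interior. Every $\mathbf v\in\{0,1\}^k$ has positive probability. Given $\mathbf V=\mathbf v$, the vector $\mathbf Z$ has a density that is continuous on $\mathcal C$ and positive in its interior.
- **(B)** The function $g$ is twice continuously differentiable.
- **(C)** There is no $t\in(0,L)$ such that $g(u+t)=g(u)$ whenever $u,u+t\in D$.
- **(D)** The kernel $K$ is a symmetric density that vanishes outside $(-1,1)$. On $[0,1)$ it is a positive nonincreasing polynomial.
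- **(E)** The error is independent of $\mathbf X$ and sub-Gaussian, with mean zero and variance $\sigma^2>0$.
- **(F)** The bandwidth is nonrandom, $nh^2\to\infty$ and $nh^5\to0$.

Condition (A) allows dependent covariates and densities that vanish at the boundary. Condition (C) excludes periodic links, and it holds for every strictly monotone link. Condition (D) covers the Epanechnikov, biweight, triangular and uniform kernels. Condition (F) contains the range $n^{-1/3}\ll h\ll n^{-1/4}$ assumed by Peng and Huang (2011), as well as the order $n^{-1/3}$ that they recommend. Under (F), their plug-in tuning parameter satisfies $\mu_n\to0$ in probability whenever $\hat\sigma=O_p(1)$.

Write $\nu_K=\int K^2$ and $c_K=2K(0)-\nu_K>0$.

**Theorem 3.1.** *Assume (A), (B) and (D)–(F). Uniformly over the unit sphere,*
$$h\,\mathrm{tr}\,S_\beta=K(0)\ell(\beta)+o_p(1),\qquad h\,\mathrm{tr}\,S_\beta^TS_\beta=\nu_K\ell(\beta)+o_p(1),\tag{3.1}$$
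$$R_n(\beta)=\sum_{i=1}^n\varepsilon_i^2+\{1+o_p(1)\}\rho_n^2B_n(\beta)-\frac{\sigma^2c_K\,\ell(\beta)+o_p(1)}{h}.\tag{3.2}$$
*Moreover, for every $\epsilon>0$, the function $\mathcal R$ is continuous on $\{\|\beta\|=1,\|\mathbf b\|\ge\epsilon\}$, and $B_n/n\to\mathcal R$ uniformly on this set in probability.*

The last term of (3.2) is the hidden penalty. If $k=0$ and $\mathcal C$ is a box with sides $w_j$, then $\ell(\beta)=\sum_jw_j|\beta_j|$, so it is a lasso penalty with the wrong sign.

### 3.2. Irrelevant binary covariates

Let $\mathcal M$ be the set of $\mathbf m\in\mathbb R^k$ such that any two subset sums $\mathbf m^T\mathbf v$, $\mathbf v\in\{0,1\}^k$, either coincide or differ by at least 1. Let $N(\mathbf m)$ be the number of distinct subset sums, and put
$$\beta(\mathbf m)=\frac{(\mathbf b_0^T,\;L\mathbf m^T)^T}{\sqrt{1+L^2\|\mathbf m\|^2}},\qquad F(\mathbf m)=\frac{N(\mathbf m)^2}{1+L^2\|\mathbf m\|^2}.$$
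For $\mathbf m\in\mathcal M$, the index $\mathbf X^T\beta(\mathbf m)$ lays $N(\mathbf m)$ copies of the true index along the line, with disjoint interiors. All these directions fit the regression function exactly, and $\beta(0)=\beta_0$ is the sparsest of them.

**Theorem 3.2.** *Assume (A)–(F), $k\ge1$ and $\mu_n\to0$ in probability. Every minimizer $\hat\beta$ of $Q_n$ approaches*
$$\{\pm\beta(\mathbf m):\mathbf m\text{ maximizes }F\text{ over }\mathcal M\}.$$
*In particular, the following hold.*

- *(a) If $L^2>k+2$, then $\hat\beta$ approaches $\{\pm\beta_0\}$.*
- *(b) If $L^2<k+2$, then $\max_j|\hat c_j|\ge L(1+kL^2)^{-1/2}-o_p(1)$.*
- *(c) If $1\le L^2<k+2$, the maximizers are the vectors in $\{-1,1\}^k$. Hence $|\hat c_j|\to L(1+kL^2)^{-1/2}$ for every $j$, and $\|\hat{\mathbf b}\|\to(1+kL^2)^{-1/2}$, in probability.*
- *(d) If $L^2\le6\cdot8^{-k}$, the maximizers are the signed permutations of $(1,2,4,\dots,2^{k-1})$.*

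In case (c), each irrelevant binary covariate has a limiting coefficient at least as large as the norm of all the relevant coefficients. In case (d), the estimator writes the irrelevant covariates as the digits of a binary number.

**Remark 1.** The proof uses only that the penalty is uniformly $o_p(1/h)$. The theorem therefore also holds with no penalty, and for best subset selection with the penalty $\hat\sigma^2\log n$ per variable.

**Remark 2.** Standardizing the covariates does not remove the effect. If the two values of each binary covariate are $\Delta$ apart, dividing all covariates and $h$ by $\Delta$ replaces $L$ by $L/\Delta$. Suppose that all covariates are scaled to unit variance, that the only relevant one is uniform, and that the binary ones have success probability $\pi$. Then $(L/\Delta)^2=12\pi(1-\pi)\le3$, so a single binary covariate with $\pi\ne1/2$ already causes inconsistency.

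The next theorem shows how large $\lambda$ must be. Define
$$\ell_q=\frac{L(1+q)}{\sqrt{1+qL^2}},\qquad \mu^*=\sigma^2c_K\max_{1\le q\le k}\frac{\ell_q-L}{q}.$$
Note that $\mu^*>0$ exactly when $L^2<k+2$.

**Theorem 3.3.** *Assume (A)–(F), $k\ge1$ and $L\ge1$. Suppose that $\lambda\to0$ and $\mu_n\to\mu\in(0,\infty]$ in probability. Let $\hat\beta$ minimize $Q_n$ over $\{\|\beta\|=1,\|\mathbf b\|\ge\epsilon\}$, where $0<\epsilon<(1+kL^2)^{-1/2}$.*

- *(a) If $\mu>\mu^*$, then $\hat\beta$ approaches $\{\pm\beta_0\}$, and $\{j:|\hat\beta_j|>\lambda\}$ equals the support of $\beta_0$ with probability tending to one.*
- *(b) If $\mu<\mu^*$, then $\hat\beta$ approaches the set of $\pm\beta(\mathbf m)$ with $\mathbf m\in\{-1,0,1\}^k$ whose number $q$ of nonzero entries maximizes $\sigma^2c_K\ell_q-\mu q$ over $0\le q\le k$. Every such $q$ is positive.*

Two other natural remedies are to use the lasso, or to charge for the link as in Mallows' criterion. On the whole sphere both fail, whatever the value of $L$.

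**Theorem 3.4.** *Assume (A)–(F) and $k\ge1$.*

- *(a) Let $s\ge2$, and let $\lambda\to0$ and $nh\lambda\to\infty$ in probability, as holds for the plug-in choice with a consistent $\hat\sigma$. Every minimizer of $R_n(\beta)+n\lambda\|\beta\|_1$ approaches $\{\pm\mathbf e_j:d<j\le p\}$, the coordinate axes of the binary covariates.*
- *(b) Let $\mu_n\to0$ and $\hat\sigma^2\to\sigma^2$ in probability. Every minimizer of $Q_n(\beta)+2\hat\sigma^2\mathrm{tr}\,S_\beta$ satisfies $\hat{\mathbf b}\to0$ in probability.*

### 3.3. Continuous covariates and weak signals

The hidden penalty also matters in identified models.

**Theorem 3.5.** *Assume (A)–(F) with $k=0$. Let $\mathcal C$ be a box with sides $w_1,\dots,w_d$, on which the density of $\mathbf Z$ is Lipschitz and bounded away from zero. Let $\mu_n\to0$ in probability and $nh\rho_n^2\to\kappa\in[0,\infty]$, and let $\hat\beta$ minimize $Q_n$.*

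- *(a) If $\kappa=\infty$, then $\hat\beta$ approaches $\{\pm\beta_0\}$.*
- *(b) If $\kappa<\infty$, then $\hat\beta$ approaches the set of unit vectors that minimize*
$$\kappa\,\mathcal R(\beta)-\sigma^2c_K\sum_{j=1}^dw_j|\beta_j|.\tag{3.3}$$
*No such vector has a zero entry. Hence every covariate is selected with probability tending to one.*

## 4. Numerical illustration

We take the link $g=\sin$ and the nonzero coefficients $\mathbf b_0=(6,3,4)^T/\sqrt{61}$ from the simulations of Peng and Huang (2011). We replace their normal design by $\mathbf Z$ uniform on $[0,1]^3$, together with $k$ independent binary covariates. Then $L^2=169/61$, which lies between 1 and 3, so Theorem 3.2(c) applies for every $k\ge1$. Up to sign, the estimator approaches the vectors
$$(6,3,4,\pm13,\dots,\pm13)^T/\sqrt{61+169k}.$$
Table 1 evaluates this formula; it is not a simulation.

**Table 1.** Limits of the SCAD estimator with the plug-in tuning parameter.

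| | Relevant coefficients | Each binary coefficient | Length $\ell$ |
|---|---|---|---|
| True $\beta_0$ | 0.768, 0.384, 0.512 | 0 | 1.664 |
| $k=1$ | 0.396, 0.198, 0.264 | ±0.857 | 1.714 |
| $k=2$ | 0.300, 0.150, 0.200 | ±0.651 | 1.952 |
| $k=5$ | 0.199, 0.100, 0.133 | ±0.432 | 2.591 |

For the Epanechnikov kernel $c_K=0.9$, and with $k=5$ we get $\mu^*\approx0.167\sigma^2$. The leading terms thus favour the wrong model once $h\log n<0.167$. In this example the effect sets in only at small bandwidths.

## 5. Discussion

With the plug-in tuning parameter, the criterion ranks directions first by their risk and next by the length of the index. Sparsity comes only after these two. The Mallows correction does not restore the intended order, because it replaces the reward for long indices by a reward for short ones. Theorem 3.3 gives a remedy: keep the continuous coefficients away from zero, take $\lambda\to0$ with $nh\lambda^2\to\infty$, and threshold at $\lambda$.

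Our results concern global minimizers. They do not contradict the theorems of Peng and Huang (2011), which concern a local minimizer, continuous covariates and a fixed signal. Nor do they say which solution an iterative algorithm will reach.

In Theorems 3.2(a) and 3.5(a) we prove consistency only, not the oracle property. We do not resolve the boundary cases $L^2=k+2$ and $\mu=\mu^*$, and we have no closed form for the maximizers of $F$ when $6\cdot8^{-k}<L^2<1$. Bandwidths of order $n^{-1/5}$ are also not covered, since the squared bias is then as large as the hidden penalty.

## Appendix A. Proofs

Throughout, $C$ denotes a constant that does not depend on $n$ or $\beta$, and the norm of a matrix is its operator norm unless marked $F$ (Frobenius). Partition the line into half-open *cells* of length $h/2$. For a cell $I$, let $I^+$ be the union of $I$ with the two cells on each side of it.

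The first lemma holds for every design. Counting by cells is familiar from distribution-free regression theory (Györfi et al., 2002).

**Lemma A.1.** *Assume (D). For any $u_1,\dots,u_n$, any cell $I$ and any $\mathbf x\in\mathbb R^n$,*
$$\sum_jS_{ij}^2\le S_{ii}\le1,\qquad \sum_{u_i\in I}S_{ii}\le C,\qquad \sum_{u_i\in I}(S\mathbf x)_i^2\le C\sum_{u_j\in I^+}x_j^2.\tag{A.1}$$
*In particular $\|S\|\le C$.*

*Suppose further that the $u_i$ lie in intervals more than $h$ apart, and that on each interval $x_i=\phi(u_i)$ for a function with $|\phi''|\le M$. Then $\|(I-S)\mathbf x\|^2\le CM^2nh^4$.*

*Proof.* Since $K_{ij}\le K(0)$,
$$\sum_jS_{ij}^2\le K(0)z_{ii}^TG_i^+G_iG_i^+z_{ii}=S_{ii}.$$
This also gives $S_{ii}^2\le S_{ii}$, so $S_{ii}\le1$.

The vector $z_{ii}$ lies in the range of $G_i$. Therefore
$$S_{ii}=K(0)\sup_\psi\frac{\psi(u_i)^2}{\sum_jK_{ij}\psi(u_j)^2},$$
where $\psi$ ranges over affine functions with $\psi(u_i)\ne0$. If $u_i,u_j\in I$, then $K_{ij}\ge K(1/2)$. Hence $S_{ii}$ is at most $K(0)/K(1/2)$ times the leverage of $u_i$ in the ordinary straight line fit to the points of $I$. These leverages sum to at most 2, which proves the second inequality.

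By the Cauchy–Schwarz inequality, $(S\mathbf x)_i^2\le S_{ii}\sum_{u_j\in I^+}x_j^2$ for $u_i\in I$. This proves the third inequality. Summing over cells gives $\|S\|\le C$.

For the last claim, note that row $i$ of $S$ reproduces affine functions at $u_i$. On the window around $u_i$, the function $\phi$ differs from its tangent at $u_i$ by at most $Mh^2/2$. Hence
$$\{x_i-(S\mathbf x)_i\}^2\le S_{ii}\,\#\{j:u_j\in I^+\}\,M^2h^4/4 .$$
Sum over $u_i\in I$, and then over cells. □

When a window contains few points, $S_\beta$ need not be Lipschitz in $\beta$. We therefore replace the usual grid argument by a count of sign patterns.

**Lemma A.2.** *Assume (A), (B) and (D)–(F), and let $A_\beta=S_\beta+S_\beta^T-S_\beta^TS_\beta$. With probability tending to one, for all unit vectors $\beta$,*
$$|\boldsymbol\varepsilon^TA_\beta\boldsymbol\varepsilon-\sigma^2\mathrm{tr}A_\beta|\le C\{(h^{-1}\log n)^{1/2}+\log n\},$$
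$$|\boldsymbol\varepsilon^T(I-S_\beta)^T(I-S_\beta)\mathbf g|\le C(\log n)^{1/2}\{B_n(\beta)^{1/2}+1\}.$$

*Proof.* Condition on the covariates. We use the following theorem of Pollack and Roy (1993): $J\geq p$ real polynomials of degree at most $r$ in $p$ variables realize at most $(CrJ)^p$ sign patterns in $\{-,0,+\}^J$.

First apply it to the affine functions $\beta\mapsto u_j-u_i$ and $\beta\mapsto u_j-u_i\pm h$. This divides the sphere into at most $n^C$ classes. On each class, every $K_{ij}$ is a polynomial in $\beta$ of bounded degree. The class also determines whether $G_i$ is singular, since this happens exactly when no $j$ has $0<|u_j-u_i|<h$. If $G_i$ is singular, row $i$ of $S_\beta$ is constant on the class. Otherwise $S_{ij}=P_{ij}/\det G_i$, where numerator and denominator are polynomials of bounded degree and the denominator is positive.

Next, within each class, apply the theorem to the polynomials $P_{ij}-ln^{-5}\det G_i$, for integers $|l|\le n^5$. Since $|S_{ij}|\le1$, we obtain at most $n^C$ subclasses in all, on each of which every entry of $S_\beta$ varies by at most $n^{-5}$. Choose one representative from each subclass.

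The $u_i$ occupy $O(1/h)$ cells. Lemma A.1 therefore gives $\|A_\beta\|\le C$ and $\|A_\beta\|_F^2\le C/h$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that
$$P(|\boldsymbol\varepsilon^TA\boldsymbol\varepsilon-\sigma^2\mathrm{tr}A|>t)\le2\exp\{-c\min(t^2/\|A\|_F^2,\;t/\|A\|)\}.$$
The linear form in the lemma is sub-Gaussian with variance proxy at most $CB_n(\beta)$. A union bound proves both inequalities at the representatives.

Passing from any $\beta$ to its representative changes $S_\beta$ by at most $n^{-4}$ in norm. Since $\|\boldsymbol\varepsilon\|^2+\|\mathbf g\|^2=O_p(n)$, all the quantities involved change by $o_p(1)$, uniformly in $\beta$. □

**Lemma A.3.** *Under (A), (B), (D) and (F), relation (3.1) and the last assertion of Theorem 3.1 hold.*

*Proof.* Let $P_n$ be the empirical law of the covariates. Half-spaces form a Vapnik–Chervonenkis class, so (van der Vaart and Wellner, 1996)
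$$\Delta_n=\sup_H\big\{|(P_n-P)1_H|+|(P_n-P)\{g(\mathbf X^T\beta_0)1_H\}|\big\}=O_p(n^{-1/2}),$$
where $H$ ranges over half-spaces. Hence, with probability tending to one, $\Delta_n\le h^{1/2}n^{-1/4}=o(h)$.

Fix any sequence of samples that satisfies this bound, and any unit vectors $\beta_n\to\beta$. Put $u_i=\mathbf X_i^T\beta_n$ and $S=S_{\beta_n}$. We shall prove that
$$h\,\mathrm{tr}S\to K(0)\ell(\beta),\qquad h\,\mathrm{tr}S^TS\to\nu_K\ell(\beta),$$
and that $B_n(\beta_n)/n\to\mathcal R(\beta)$ if $\mathbf b\ne0$. This suffices, because convergence along all convergent sequences implies continuity of the limit and uniform convergence on compact sets.

*Case $\mathbf b=0$.* Here $\ell(\beta)=0$. The $u_i$ lie within $o(1)$ of a finite set, so they occupy $o(1/h)$ cells. Both trace limits follow from (A.1).

*Case $\mathbf b\ne0$.* The support of $\mathbf X^T\beta$ is a union of $2^k$ intervals. Let $\mathcal E$ be the finite set of their endpoints. Let $\Gamma_\eta$ be the compact set of points of the support at distance at least $\eta$ from $\mathcal E$. Write $f_\beta$ for the density of $\mathbf X^T\beta$, and let $\phi_\beta(u)=E\{g(\mathbf X^T\beta_0)\mid\mathbf X^T\beta=u\}$.

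Both $f_\beta(u)$ and $f_\beta(u)\phi_\beta(u)$ are finite sums of integrals of continuous functions over hyperplane sections of $\mathcal C$. A hyperplane that does not support $\mathcal C$ meets its boundary in a null subset of the hyperplane. By dominated convergence, both functions are therefore jointly continuous in $(\beta,u)$ when $u\notin\mathcal E$. Also, $f_\beta$ is bounded away from zero on $\Gamma_\eta$.

Let $\psi$ have bounded variation and vanish outside $[-1,1]$. Integration by parts shows that the two averages below differ from their population versions by $O(\Delta_n/h)$. Thus, uniformly in $u\in\Gamma_\eta$,
$$\frac1{nh}\sum_j\psi\Big(\frac{u_j-u}h\Big)\to f_\beta(u)\int\psi,\qquad \frac1{nh}\sum_j\psi\Big(\frac{u_j-u}h\Big)g_j\to f_\beta(u)\phi_\beta(u)\int\psi .$$
Take $\psi(v)=v^lK(v)$ and $\psi(v)=v^lK(v)^2$ for $l=0,1,2$. We obtain, uniformly over $u_i\in\Gamma_\eta$,
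$$S_{ii}=\frac{K(0)+o(1)}{nhf_\beta(u_i)},\qquad \sum_jS_{ij}^2=\frac{\nu_K+o(1)}{nhf_\beta(u_i)},\qquad (S\mathbf g)_i=\phi_\beta(u_i)+o(1).$$

Since $\Delta_n\to0$, the Cramér–Wold theorem shows that $P_n$ converges weakly to $P$. So the empirical law of $(u_i,g_i)$ converges weakly to the law of $(\mathbf X^T\beta,g(\mathbf X^T\beta_0))$. The rows with $u_i\in\Gamma_\eta$ therefore contribute to $h\,\mathrm{tr}S$, $h\,\mathrm{tr}S^TS$ and $B_n/n$ amounts that converge, respectively, to
$$K(0)\mathrm{Leb}(\Gamma_\eta),\qquad \nu_K\mathrm{Leb}(\Gamma_\eta),\qquad E\big[\{g(\mathbf X^T\beta_0)-\phi_\beta(\mathbf X^T\beta)\}^2\,1\{\mathbf X^T\beta\in\Gamma_\eta\}\big].$$

For large $n$, all the other $u_i$ lie within $\eta$ of $\mathcal E$, so they occupy $O(\eta/h)$ cells. By (A.1), their rows contribute $O(\eta)$ to the two normalized traces. They contribute at most $C\,P\{\mathrm{dist}(\mathbf X^T\beta,\mathcal E)\le2\eta\}+o(1)$ to $B_n/n$. Now let $\eta\to0$. □

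**Lemma A.4.** *Assume (A)–(D) and (F). A unit vector with $\mathbf b\ne0$ has $\mathcal R(\beta)=0$ if and only if it equals $\pm\beta(\mathbf m)$ for some $\mathbf m\in\mathcal M$. For such $\mathbf m$, we have $\ell\{\beta(\mathbf m)\}=LF(\mathbf m)^{1/2}$. For each fixed $\mathbf m\in\mathcal M$ and $\tau>1$,*
$$B_n\{\beta(\tau\mathbf m)\}=O(nh^4)=o(1/h).\tag{A.2}$$

*Proof.* Suppose that $\mathcal R(\beta)=0$. Then, for some function $\phi$,
$$g(\mathbf z^T\mathbf b_0)=\phi(\mathbf z^T\mathbf b+\mathbf v^T\mathbf c)$$
for all $\mathbf v$ and almost all $\mathbf z\in\mathcal C$.

If $\mathbf b$ is not parallel to $\mathbf b_0$, choose $\mathbf e\perp\mathbf b$ with $\mathbf e^T\mathbf b_0\ne0$. By Fubini's theorem and continuity, $g(\mathbf z^T\mathbf b_0)$ is constant along the segments in direction $\mathbf e$ in the interior of $\mathcal C$. Then $g'=0$ on $D$, which contradicts (C). Hence $\beta=\pm\beta(\mathbf m)$ for some $\mathbf m\in\mathbb R^k$.

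If two subset sums of $\mathbf m$ differ by $t\in(0,1)$, the corresponding copies of $D$ overlap. This forces $g(u+Lt)=g(u)$ whenever both arguments lie in $D$, which again contradicts (C). So $\mathbf m\in\mathcal M$.

Conversely, let $\mathbf m\in\mathcal M$. The support of the index consists of $N(\mathbf m)$ intervals with disjoint interiors, each of length $L(1+L^2\|\mathbf m\|^2)^{-1/2}$. On each of them the regression function is $g$ composed with an affine function of the index. This gives zero risk and the stated length. For $\tau\mathbf m$ the intervals are separated by fixed positive gaps, so (A.2) follows from Lemma A.1 and (F). □

### A.1. Proof of Theorem 3.1

We have the identity
$$R_n(\beta)=\|\boldsymbol\varepsilon\|^2+\rho_n^2B_n(\beta)+2\rho_n\boldsymbol\varepsilon^T(I-S_\beta)^T(I-S_\beta)\mathbf g-\boldsymbol\varepsilon^TA_\beta\boldsymbol\varepsilon .$$
By Lemma A.2, with probability tending to one the third term is at most $\rho_n^2B_n(\beta)/\log n+C\log^2n$ in absolute value, for all $\beta$. Condition (F) gives $h\log^2n\to0$. Lemmas A.2 and A.3 then give, uniformly in $\beta$,
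$$h\,\boldsymbol\varepsilon^TA_\beta\boldsymbol\varepsilon=\sigma^2c_K\ell(\beta)+o_p(1).$$
This proves (3.2). The other assertions are Lemma A.3. □

In the remaining proofs we argue along subsequences on which all the uniform $o_p(1)$ terms tend to zero almost surely. It is then enough to show that every limit point $\beta^*=(\mathbf b^{*T},\mathbf c^{*T})^T$ of $\hat\beta$ lies in the asserted set.

### A.2. Proof of Theorem 3.2

The penalty is at most $p\mu_n/h=o(1/h)$. Fix $\mathbf m\in\mathcal M$ and $\tau>1$, and compare $\hat\beta$ with $\beta(\tau\mathbf m)$. By (3.2) and (A.2),
$$\{1+o(1)\}hB_n(\hat\beta)-\sigma^2c_K\ell(\hat\beta)\le-\sigma^2c_K\ell\{\beta(\tau\mathbf m)\}+o(1).$$
Let $n\to\infty$ and then $\tau\downarrow1$. This gives $\ell(\beta^*)\ge\ell\{\beta(\mathbf m)\}$ for every $\mathbf m\in\mathcal M$. In particular $\ell(\beta^*)\ge L>0$, so $\mathbf b^*\ne0$.

The same inequality shows that $B_n(\hat\beta)=O(1/h)=o(n)$, and hence $\mathcal R(\beta^*)=0$. By Lemma A.4, $\beta^*=\pm\beta(\mathbf m^*)$, where $\mathbf m^*$ maximizes $F$ over $\mathcal M$.

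It remains to maximize $F$. Let $\mathbf m\in\mathcal M$ have $q\ge1$ nonzero entries. Each of them has absolute value at least 1, so $x=\|\mathbf m\|_1\ge q$. The subset sums span an interval of length $x$, so $N(\mathbf m)\le1+x$. Also $\|\mathbf m\|^2\ge x^2/q$. If $L\ge1$, it follows that
$$F(\mathbf m)\le\frac{(1+x)^2}{1+L^2x^2/q}\le\frac{(1+q)^2}{1+qL^2}=:\varphi(q).\tag{A.3}$$
The second inequality holds because the derivative of the middle expression in $x$ has the sign of $1-L^2x/q$. Equality holds throughout exactly when all nonzero entries are $\pm1$.

For every $L$, vectors with $q$ entries $\pm1$ and the rest zero belong to $\mathcal M$ and have $F=\varphi(q)$. The function $\varphi$ is convex on $[0,\infty)$, with $\varphi(0)=F(0)=1$ and
$$\varphi(q)-1=\frac{q(q+2-L^2)}{1+qL^2}.$$

If $L^2>k+2$, then $\varphi(q)<1$ for $1\le q\le k$. Together with (A.3), this proves (a).

If $L^2<k+2$, then $\varphi(k)>1$, so $\mathbf m^*\ne0$. Thus $\|\mathbf m^*\|_\infty\ge1$, and
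$$\max_j|c_j^*|\ge\frac{L\|\mathbf m^*\|_\infty}{(1+kL^2\|\mathbf m^*\|_\infty^2)^{1/2}}\ge\frac L{(1+kL^2)^{1/2}}.$$
This proves (b). Convexity also gives $\varphi(q)<\varphi(k)$ for all $q<k$, and (c) follows from (A.3).

For (d), the vector $(1,2,\dots,2^{k-1})$ has $N=2^k$ and squared norm $(4^k-1)/3$. Its value of $F$ exceeds $4^k/(1+2^{1-k})$, which in turn exceeds $(2^k-1)^2$. Every maximizer therefore has $N=2^k$.

We now use the variance argument of Erdős and Moser (see Erdős, 1956). If $N(\mathbf m)=2^k$, then $\|\mathbf m\|^2/4$ is the variance of the uniform distribution on $2^k$ points at mutual distances at least 1. This variance is at least $(4^k-1)/12$, with equality only when consecutive points are exactly 1 apart.

Changing the signs of entries merely translates the subset sums. So in the case of equality, the subset sums of $(|m_1|,\dots,|m_k|)$ are $0,1,\dots,2^k-1$, each occurring once. By induction, the ordered absolute values are $1,2,\dots,2^{k-1}$. □

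### A.3. Proof of Theorem 3.3

Comparison with $\beta_0$ gives $B_n(\hat\beta)=O(n\lambda^2+1/h)=o(n)$. Since $\|\mathbf b^*\|\ge\epsilon$, Lemma A.4 shows that $\beta^*=\pm\beta(\mathbf m^*)$ with $\mathbf m^*\in\mathcal M$. Let $q^*$ be the number of nonzero entries of $\mathbf m^*$. As $\lambda\to0$, along the sequence converging to $\beta^*$ the penalty at $\hat\beta$ is eventually at least $(s+q^*)\mu_n/h$.

Let $\mathbf m\in\{-1,0,1\}^k$ have $q$ nonzero entries. For $\tau>1$ close to 1, the vector $\beta(\tau\mathbf m)$ satisfies the constraint, and its penalty is eventually $(s+q)\mu_n/h$. Hence
$$q^*\mu_n-\sigma^2c_K\ell(\beta^*)\le q\mu_n-\sigma^2c_K\ell\{\beta(\tau\mathbf m)\}+o(1).$$

If $\mu=\infty$, taking $q=0$ gives $q^*=0$. If $\mu<\infty$, let $n\to\infty$ and $\tau\downarrow1$. By (A.3) and its equality case, $\mathbf m^*\in\{-1,0,1\}^k$, and $q^*$ maximizes $\sigma^2c_K\ell_q-\mu q$. Zero is the unique maximizer if $\mu>\mu^*$, and it is not a maximizer if $\mu<\mu^*$. This proves (b) and the first claim of (a).

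In case (a), the $s$ relevant coefficients of $\hat\beta$ eventually exceed $a\lambda$ in absolute value. Comparing with $\beta_0$ once more gives
$$nh\sum_{j:\beta_{0j}=0}p_\lambda(|\hat\beta_j|)\le\sigma^2c_K\{\ell(\hat\beta)-L\}+o(1)=o(1).$$
A single irrelevant coefficient larger than $\lambda$ would contribute at least $nh\lambda^2$, which is bounded away from zero. □

### A.4. Proof of Theorem 3.4

Let $\beta_\tau=\beta\{(\tau,0,\dots,0)^T\}$ for $\tau>1$. By (A.2), $B_n(\beta_\tau)=o(1/h)$. As $\tau\to\infty$, we have $\|\beta_\tau\|_1\to1$ and $\ell(\beta_\tau)\to0$.

(a) By (3.2),
$$\{1+o(1)\}B_n(\hat\beta)+n\lambda\|\hat\beta\|_1\le n\lambda\|\beta_\tau\|_1+O(1/h).$$
Since $1/h=o(n\lambda)$ and $\tau$ is arbitrary, $\|\beta^*\|_1\le1$. Thus $\beta^*=\pm\mathbf e_j$ for some $j$. The inequality also gives $B_n(\hat\beta)=o(n)$. If $j\le d$, then $\mathcal R(\beta^*)=0$, and Lemma A.4 forces $s=1$. This contradicts $s\geq2$.

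(b) By (3.1) and (3.2), the corrected criterion equals
$$\|\boldsymbol\varepsilon\|^2+\{1+o(1)\}B_n(\beta)+\{\sigma^2\nu_K\ell(\beta)+o(1)\}/h$$
uniformly in $\beta$. Hence $\ell(\beta^*)\le\ell(\beta_\tau)$ for every $\tau$, so $\ell(\beta^*)=0$. Since $\mathcal C$ has interior points, $\mathbf b^*=0$. □

### A.5. Proof of Theorem 3.5

(a) Comparison with $\beta_0$ gives $B_n(\hat\beta)/n=O\{h^4+1/(nh\rho_n^2)\}=o(1)$. So $\mathcal R(\beta^*)=0$, and $\beta^*=\pm\beta_0$ by Lemma A.4.

(b) By Theorem 3.1, $h\{Q_n(\beta)-\|\boldsymbol\varepsilon\|^2\}$ converges uniformly to the continuous function (3.3). This proves the first claim. The set of minimizers of (3.3) is compact, so it remains only to show that none of them has a zero entry. We may assume $d\ge2$.

We first check that $\phi_\beta$ is Lipschitz for each fixed $\beta$. Let $u$ vary between two consecutive values of $\mathbf z^T\beta$ at vertices of the box. The sections $\{\mathbf z\in\mathcal C:\mathbf z^T\beta=u\}$ then have a fixed combinatorial type, and their vertices move affinely in $u$. Their barycentric subdivisions consist of simplices whose vertices also move affinely, so the volumes of these simplices are polynomials in $u$.

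Each simplex's share of the total volume is therefore a bounded rational function of $u$, and hence is Lipschitz. The average of a Lipschitz function over each simplex is also Lipschitz in $u$. The function $\phi_\beta$ is a ratio of two averages over the section, and the denominator is bounded below by the minimum of the density. Thus $\phi_\beta$ is Lipschitz on each of finitely many intervals. It is continuous in the interior of the support by the proof of Lemma A.3. So it extends to a Lipschitz function on $\mathbb R$.

Now suppose that a minimizer $\beta$ of (3.3) has $\beta_j=0$, and put $\beta_t=(\beta+t\mathbf e_j)/\sqrt{1+t^2}$. Since $\mathbf X^T\beta$ has a density, $\phi_\beta$ is almost surely differentiable at $\mathbf X^T\beta$. Dominated convergence then gives, for some constant $\gamma$,
$$\mathcal R(\beta_t)\le E\{g(\mathbf X^T\beta_0)-\phi_\beta(\mathbf X^T\beta+tX_j)\}^2=\mathcal R(\beta)+\gamma t+o(t).$$
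On the other hand,
$$\ell(\beta_t)=\ell(\beta)+w_j|t|+O(t^2).$$
For small $t\ne0$ with $\gamma t\le0$, the value of (3.3) at $\beta_t$ is strictly smaller than at $\beta$. This is a contradiction. □
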